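# Policy Optimality in Distributional LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional LQR describes the law of the discounted quadratic return of a given linear policy under arbitrary independent and identically distributed (i.i.d.) disturbances. It does not say how this law compares with the best one that any policy can produce. We make this comparison over all causal policies, assuming only that the disturbances have finite variance. First, the Conditional Value at Risk (CVaR) of the classical LQR policy at level $\alpha$ is within a factor $O((\log\log\frac1\alpha)^2)$ of the optimum, uniformly in the system, its dimension, the discount and the noise law. Second, this order is exact, and it cannot be improved by affine policies, even ones with memory that are tuned to $\alpha$ and to the noise law. Third, nonlinear feedback removes the dependence on $\alpha$: a single policy, using only the state and the cost accumulated so far, is within a factor $4e^2$ of optimal at all levels simultaneously. As an application, we find the exact order of the trade-off between expected return and tail risk.

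## 1 Introduction

In standard reinforcement learning, policies are ranked by a number, the expected return. Distributional reinforcement learning (Bellemare et al., 2017) replaces this number by a probability law. Laws are only partially ordered, so a policy that is best at one risk level can be poor at another.

For the discounted linear quadratic regulator (LQR), Wang et al. (2023) obtained the random return of a static linear gain in closed form, for i.i.d. disturbances of any shape. They used it to tune the gain for the Conditional Value at Risk (CVaR). This leaves two questions about control. How much is lost by searching over linear policies only? And must the policy be redesigned for each risk measure, or is one return distribution nearly best for all of them?

In this paper, we answer both questions up to absolute constants. Our contributions are the following.

1. For every i.i.d. noise of finite variance, the classical LQR policy is within a factor $O((\log\log\frac1\alpha)^2)$ of the optimal $\mathrm{CVaR}_\alpha$ over all causal policies. It is also within a factor $O(\log^2\frac1{1-\gamma})$ at every level, where $\gamma$ is the discount (Theorem 1).
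2. Both orders are exact. There are instances on which every affine policy loses these factors (Theorem 2).
3. Every instance has one nonlinear policy that is within a factor $4e^2$ of optimal at all levels (Theorem 3). The constant cannot be less than $4$.
4. An increase of the expected return by a fraction $\varepsilon$ suffices to come within a factor $O((\log\log\frac1\varepsilon)^2)$ of optimal at all levels, and this order is exact (Theorem 4).

**Related Work:** Later work on distributional LQR treats sensitivity and partial observation (Wang et al., 2024), the shape of the truncated return (Teng et al., 2025), and mean–variance design (Teng et al., 2026). All of it concerns linear policies. Optimal CVaR policies can be found by dynamic programming on an augmented state (Bäuerle and Ott, 2011), one level at a time. Chapman and Lessard (2021) derive a Riccati-type upper bound for a distributionally robust CVaR problem and leave its tightness open. Sopasakis and Vlahakis (2026) prove system-dependent additive bounds for nested risk measures. Affine policies are exactly optimal for some other criteria, such as exponential cost with Gaussian noise (Jacobson, 1973) and predictive variance constraints (Tsiamis et al., 2021). We know of no earlier bound of the right order for the CVaR of the return that is uniform over systems and noise laws.

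Several of our tools are borrowed. Theorem 1 uses the Rademacher–Menshov decomposition, with intervals balanced by mass as in Christ and Kiselev (2001). Theorem 2 builds on the logarithmic growth of triangular truncation (Kwapień and Pełczyński, 1970). The closest antecedent of Theorem 3 is simultaneous approximation in the $H_2$ and $H_\infty$ norms (Kaftal et al., 1992; Pisier, 1992), which concerns linear operators. The passage from two criteria to all levels was suggested by K-divisibility (Brudnyi and Krugljak, 1991). The proof uses a causal version of the selection rule of Lepski (1990) and randomised doubling (Chrobak and Kenyon-Mathieu, 2006).

## 2 Problem Statement

We study the system
$$x_{t+1}=Ax_t+Bu_t+v_t,\qquad x_0=x,$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^p$. The $v_t$ are i.i.d. with an arbitrary law $\mathcal D$ of mean $\mu$ and finite variance. We fix $Q,R\succ0$ and $\gamma\in(0,1)$, and assume that $(\sqrt\gamma A,B)$ is stabilisable. The effective horizon is $H=1/(1-\gamma)$.

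A *policy* $\pi$ chooses $u_t$ as a Borel function of $x_0,\dots,x_t$ and an independent random seed. Equivalently, $u_t$ is a function of $v_0,\dots,v_{t-1}$ and the seed. A policy is *affine* if each $u_t$ is a deterministic affine function of $x_0,\dots,x_t$, or equivalently of $v_0,\dots,v_{t-1}$. The random return, which is a cost, is
$$G^\pi=\sum_{t\ge0}\gamma^t(x_t^TQx_t+u_t^TRu_t).$$

### 2.1 Classical LQR

Let $P$ be the stabilising solution of the discounted Riccati equation. Put $S=R+\gamma B^TPB$, $K=-\gamma S^{-1}B^TPA$ and $A_K=A+BK$. Then $\sqrt\gamma A_K$ is stable, and
$$P=Q+K^TRK+\gamma A_K^TPA_K,\qquad RK+\gamma B^TPA_K=0.\tag{1}$$
The expected return is minimised by the *LQR policy*
$$u_t=Kx_t+\bar u,\qquad \bar u=-\gamma S^{-1}B^T(I-\gamma A_K^T)^{-1}P\mu .$$
We write $G^*$ for its return and $V^*=\mathbb E G^*$. This policy depends on $\mathcal D$ only through $\mu$.

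### 2.2 Distributional LQR

For $Z\ge0$ and $\alpha\in(0,1]$, the CVaR (Rockafellar and Uryasev, 2000) is the average of the top $\alpha$-fraction of the quantiles of $Z$. It satisfies
$$\mathrm{CVaR}_\alpha[Z]=\inf_{s>0}\Big\{s+\tfrac1\alpha\mathbb E(Z-s)_+\Big\}=\sup\big\{\mathbb E[WZ]:0\le W\le\tfrac1\alpha,\ \mathbb EW=1\big\}.\tag{2}$$
Thus it is monotone and subadditive in $Z$, nonincreasing in $\alpha$, and lies between $\mathbb EZ$ and $\mathbb EZ/\alpha$. It does not increase when $Z$ is replaced by a conditional expectation.

For a random element $X$ of a Hilbert space, define
$$\|X\|_\alpha=\mathrm{CVaR}_\alpha[\|X\|^2]^{1/2}.$$
By (2), this is a norm, it is equivalent to the $L^2$ norm, and conditional expectation does not increase it.

Our benchmark is
$$\mathcal C_\alpha=\inf_\pi\mathrm{CVaR}_\alpha[G^\pi],$$
where the infimum is over all policies and is taken separately for each $\alpha$. Note that $V^*\le\mathcal C_\alpha$. Policies with $\mathbb EG^\pi=\infty$ have infinite CVaR and can be ignored.

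## 3 Main Results

### 3.1 Exact Form of the Return of an Arbitrary Policy

We start with a geometric form of the classical completion of squares.

**Lemma 1.** *There are a Hilbert space $\mathcal H$, mutually orthogonal subspaces $\mathcal H_0,\mathcal H_1,\dots$, a vector $a$ orthogonal to all of them, and centred random vectors $y_s=y_s(v_s)$ with $y_s\perp\mathcal H_t$ for $t>s$, such that the following holds. Policies with finite expected return correspond to the square-integrable sums $d=\sum_td_t$ in which $d_t\in\mathcal H_t$ is a function of $v_0,\dots,v_{t-1}$ and the seed. The LQR policy corresponds to $d=0$. With $\xi^*=a+\sum_sy_s$,*
$$G^\pi=\|\xi^*+d\|^2,\qquad \mathbb EG^\pi=V^*+\mathbb E\|d\|^2.\tag{3}$$
*Moreover, $\|\sum_{s\ge N}y_s\|$ has the same law as $\gamma^{N/2}\|\sum_{s\ge0}y_s\|$.*

**Proof.** Identify a trajectory with the sequence $(\gamma^{t/2}Q^{1/2}x_t,\gamma^{t/2}R^{1/2}u_t)_{t\ge0}$ in $\mathcal H=\ell_2$, so that its squared norm is the return.

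Let $O_tz$ be the noise-free trajectory that vanishes before time $t$, has $x_t=z$, and uses the gain $K$ from then on. Let $U_t\nu$ vanish before time $t$, have $(x_t,u_t)=(0,\nu)$, and continue as $O_{t+1}B\nu$. By (1),
$$\langle O_tz,O_tz'\rangle=\gamma^tz^TPz',\qquad \|U_t\nu\|^2=\gamma^t\nu^TS\nu,\qquad \langle U_t\nu,O_tz\rangle=0.$$
Let $\mathcal H_t$ be the range of $U_t$. From time $t$ on, both $O_sz$ with $s\le t$ and $U_s\nu$ with $s<t$ coincide with some $O_tz'$. They are therefore orthogonal to $\mathcal H_t$.

By linearity, the trajectory of any policy is $a+\sum_sy_s+\sum_td_t$, where
$$a=O_0x+\sum_s(O_{s+1}\mu+U_s\bar u),\qquad y_s=O_{s+1}(v_s-\mu),\qquad d_t=U_t(u_t-Kx_t-\bar u).$$
The series for $a$ and $\sum_s y_s$ converge geometrically in $L^2$. Since $Q,R\succ0$, the orthogonal series $\sum_t d_t$ is square integrable exactly when $\mathbb EG^\pi<\infty$. Every $d$ as in the statement determines the inputs recursively. The choice of $\bar u$ gives
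$$\langle U_t\nu,a\rangle=\gamma^t\nu^T\big(S\bar u+\gamma B^T(I-\gamma A_K^T)^{-1}P\mu\big)=0.$$
Also $\mathbb E\langle y_s,d_t\rangle=0$, by orthogonality if $t>s$ and by independence if $t\le s$. This proves (3). The last claim holds because $O_{t+N}$ is $\gamma^{N/2}$ times a time shift of $O_t$. ∎

Below, $\Pi_s$ is the orthogonal projection onto $(\bigoplus_{t>s}\mathcal H_t)^\perp$. Thus $\Pi_sy_s=y_s$, and $\Pi_sd=d_0+\dots+d_s$ does not depend on $v_s,v_{s+1},\dots$. For $l\le s$, the operator $\Pi_s-\Pi_l$ projects onto $\bigoplus_{l<t\le s}\mathcal H_t$.

### 3.2 Near-Optimality of the LQR Policy

**Theorem 1.** *For every instance and every $\alpha\in(0,1]$,*
$$\mathrm{CVaR}_\alpha[G^*]\le\min\big\{2\log_2\ln(8/\alpha)+11,\ \ 4\log_2H+13\big\}^2\;\mathcal C_\alpha .$$

The idea is to split the LQR trajectory into about $\log\log(1/\alpha)$ pieces, each a cost that no causal policy can avoid, and a remainder that concentrates.

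**Proof.** Fix a policy and put $\xi=\xi^*+d$. Since $\mathbb E\xi=a+\mathbb Ed$ and $a\perp\mathbb Ed$, we have $\|a\|\le\|\xi\|_\alpha$. It remains to bound $Y=\sum_sy_s$. Fix $N$ and let $Y_N=\sum_{s<N}y_s$.

*Step 1: symmetrisation.* Take two independent copies $v^+,v^-$ of the disturbance sequence, and independent uniform signs $\epsilon_0,\dots,\epsilon_{N-1}$. Drive the system with $v_s=v_s^{\epsilon_s}$ for $s<N$ and $v_s=v_s^+$ for $s\ge N$. This does not change the law of $\xi$. Let $\mathcal G$ be generated by $v^+$, $v^-$ and the seed, and put
$$z_s=\tfrac12\big(y_s(v_s^+)-y_s(v_s^-)\big),\qquad Z=\sum_{s<N}\epsilon_sz_s,\qquad \sigma^2=\sum_{s<N}\|z_s\|^2.$$
Then $\xi=b+Z+d$ with $b$ measurable for $\mathcal G$. The unused disturbances are independent of $v$, so $Y_N=\mathbb E[2Z\mid v]$. We obtain
$$\|Y_N\|_\alpha\le2\|Z\|_\alpha,\qquad \mathbb E\sigma^2=\tfrac12\mathbb E\|Y_N\|^2\le\tfrac12V^*.\tag{4}$$

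*Step 2: unavoidable costs.* Let $\mathcal P$ be a $\mathcal G$-measurable partition of $\{0,\dots,N-1\}$ into intervals, and let $Z_I=\sum_{s\in I}\epsilon_sz_s$. We claim that
$$\mathrm{CVaR}_\alpha\Big[\sum_{I\in\mathcal P}\|\Pi_{\min I}Z_I\|^2\Big]\le\|\xi\|_\alpha^2.\tag{5}$$
Write $\eta_I=\epsilon_{\min I}$, and let $\mathcal G'$ be generated by $\mathcal G$ and the products $\eta_I\epsilon_s$ for $s\in I\in\mathcal P$. Given $\mathcal G'$, the $\eta_I$ are independent uniform signs and the vectors $\eta_IZ_I$ are fixed. By causality, $\Pi_{\min I}d$ depends only on the signs of intervals preceding $I$. Hence
$$\Pi_{\min I}\,\mathbb E[\eta_I\xi\mid\mathcal G']=\eta_I\Pi_{\min I}Z_I .$$
By Bessel's inequality, the sum in (5) is at most $\mathbb E[\|\xi\|^2\mid\mathcal G']$, which proves the claim. The partition into singletons gives
$$\mathrm{CVaR}_\alpha[\sigma^2]\le\|\xi\|_\alpha^2.\tag{6}$$

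*Step 3: dyadic decomposition.* Let $\mathcal P_0,\dots,\mathcal P_J$ be partitions as in Step 2. Suppose that $\mathcal P_0$ is trivial and that $\mathcal P_j$ splits each interval of $\mathcal P_{j-1}$ into at most two. Let $l_j(s)$ be the first element of the interval of $\mathcal P_j$ containing $s$. Since $z_s=\Pi_sz_s$, telescoping gives $Z=\Pi_0Z+\sum_{j=1}^JD_j+D$, where
$$D_j=\sum_s\epsilon_s(\Pi_{l_j(s)}-\Pi_{l_{j-1}(s)})z_s,\qquad D=\sum_s\epsilon_s(\Pi_s-\Pi_{l_J(s)})z_s .$$
An interval $\hat I\in\mathcal P_{j-1}$ contributes to $D_j$ only if it is split, and then only through its right part $I$. The contribution is $(\Pi_{\min I}-\Pi_{\min\hat I})Z_I$. It lies in $\bigoplus_{t\in\hat I}\mathcal H_t$ and has norm at most $\|\Pi_{\min I}Z_I\|$. Different contributions are therefore orthogonal, and (5) gives $\|D_j\|_\alpha\le\|\xi\|_\alpha$. Applying (5) also to $\mathcal P_0$, we get
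$$\|Z\|_\alpha\le(J+1)\|\xi\|_\alpha+\|D\|_\alpha.\tag{7}$$

*Step 4: the bound in terms of $H$.* Take $J=\lceil\log_2(2H)\rceil$ and $N=2^J$, and halve every interval at each stage. Then $D=0$ and $\gamma^{N/2}\le1/2$. Lemma 1 gives $\|Y\|_\alpha\le\|Y_N\|_\alpha+\frac12\|Y\|_\alpha$. With (4) and (7),
$$\|\xi^*\|_\alpha\le(4J+5)\|\xi\|_\alpha\le(4\log_2H+13)\|\xi\|_\alpha .$$

*Step 5: the bound in terms of $\alpha$.* Now let $N$ and $J$ be arbitrary. Put $\theta_s=\sigma^{-2}\sum_{r\le s}\|z_r\|^2$, with $\theta_s=0$ if $\sigma=0$. Let $\mathcal P_j$ group the indices whose $\theta_s$ lie in the same dyadic subinterval of $[0,1]$ of length $2^{-j}$, the last subinterval being closed.

For $s\in I\in\mathcal P_J$, put $\tilde z_s=(\Pi_s-\Pi_{\min I})z_s$. Let $W_I=\sum_{s\in I}\epsilon_s\tilde z_s$ and $\sigma_I^2=\sum_{s\in I}\|\tilde z_s\|^2$. Because $\tilde z_{\min I}=0$,
$$\sigma_I^2\le\sigma^2(\theta_{\max I}-\theta_{\min I})\le2^{-J}\sigma^2,\qquad\sum_I\sigma_I^2\le\sigma^2 .$$
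The $W_I$ sum to $D$, are mutually orthogonal, and are independent given $\mathcal G$.

Condition on $\mathcal G$. If $\sigma=0$ then $D=0$, so suppose $\sigma>0$ and set $\lambda=2^J/(4\sigma^2)$. Then $2\lambda\sigma_I^2\le1/2$. Let $g$ be an independent standard Gaussian vector on the span of the $\tilde z_s$. Using $\cosh r\le e^{r^2/2}$,
$$\mathbb E_\epsilon e^{\lambda\|W_I\|^2}=\mathbb E_g\mathbb E_\epsilon e^{\sqrt{2\lambda}\langle g,W_I\rangle}\le\mathbb E_ge^{\lambda\sum_{s\in I}\langle g,\tilde z_s\rangle^2}\le(1-2\lambda\sigma_I^2)^{-1/2}\le e^{2\lambda\sigma_I^2}.$$
The middle inequality uses $\det(\mathrm{Id}-\Sigma)\ge1-\operatorname{tr}\Sigma$ for $\Sigma\succeq0$ with $\operatorname{tr}\Sigma<1$. Multiplying over $I$ and using $r_+\le e^{\lambda r}/\lambda$ gives
$$\mathbb E\big[(\|D\|^2-6\sigma^2)_+\mid\mathcal G\big]\le\lambda^{-1}e^{-4\lambda\sigma^2}\le4\sigma^2e^{-2^J}.$$
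By (4) and (6), it follows that $\|D\|_\alpha^2\le6\|\xi\|_\alpha^2+2e^{-2^J}V^*/\alpha$.

Insert this into (7) and (4), let $N\to\infty$, add $\|a\|$, and take the infimum over policies. Since $3+2\sqrt6<8$, we have for all $J\ge0$ and all $\alpha$
$$\|\xi^*\|_\alpha\le(2J+8)\sqrt{\mathcal C_\alpha}+\sqrt{8e^{-2^J}V^*/\alpha}.\tag{8}$$
For $J=\lceil\log_2\ln(8/\alpha)\rceil$, the last term is at most $\sqrt{V^*}\le\sqrt{\mathcal C_\alpha}$, and the theorem follows. ∎

**Remark 1.** Step 5 uses concentration of the auxiliary signs only. This is why the disturbances may be skewed, discrete or heavy-tailed.

### 3.3 A Matching Lower Bound for All Affine Policies

One might expect that tuning the gain, or adding memory, improves the order in Theorem 1. In the worst case it does not.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $\gamma$ with $H\ge4$, there is an instance with $A$ nilpotent and $\mathcal D$ symmetric and finitely supported, on which every affine policy $\pi$ satisfies*
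$$\mathrm{CVaR}_\alpha[G^\pi]\ge c\,(\ln H)^2\,\mathcal C_\alpha>0\qquad\text{for all }\alpha\le H^{-9H}.$$
*Consequently, for every $\alpha\le e^{-144}$ there is an instance on which every affine policy loses a factor of at least $\frac c{16}(\ln\ln\frac1\alpha)^2$.*

In the construction, each disturbance reveals some past values of a random line over a finite field. A nonlinear policy can extrapolate the line. An affine policy cannot, because the values of a random line are pairwise independent.

**Proof.** *The instance.* Let $M=\lfloor\sqrt H\rfloor$ and $N=M^2$, so that $N\le H\le9N/4$. Choose a prime $q\in(2N,4N)$, and let $\mathbf e_i$, $i\in\mathbb Z_q$, be the standard basis of $\mathbb R^q$. Put $h_k=1/k$ for $M\le|k|\le N$ and $h_k=0$ otherwise. Then
$$\Lambda:=\sum_{k>0}h_k\ge\ln M\ge\tfrac14\ln H .$$

Let $(\zeta_s,\ell_s)$ be i.i.d., where $\zeta_s$ is a uniform sign and $\ell_s:\mathbb Z\to\mathbb Z_q$ is an independent uniform choice among the $q^2$ lines $t\mapsto i+jt$. If $0<|t-t'|<q$, the pair $(\ell_s(t),\ell_s(t'))$ is uniform on $\mathbb Z_q^2$ and determines $\ell_s$.

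The state consists of $N+1$ blocks in $\mathbb R^q$. It starts at zero and evolves as
$$x^1_{s+1}=u_s,\qquad x^{k+1}_{s+1}=x^k_s+h_k\zeta_s\mathbf e_{\ell_s(s-k)},\quad k=1,\dots,N.$$
The law of a random line is shift invariant, so the disturbances are i.i.d. The terms with $k=M$ and $k=M+1$ show that $v_s$ determines $(\zeta_s,\ell_s)$. The stage cost is $\|x^{N+1}\|^2+\eta(\|x\|^2+\|u\|^2)$, with $\eta>0$ chosen below. Setting $u_t=0$ and $\zeta_t=0$ for $t<0$, we have
$$o_t:=x^{N+1}_{t+N+1}=u_t+\sum_{s>t}h_{s-t}\zeta_s\mathbf e_{\ell_s(t)},\qquad t\ge-N-1.\tag{9}$$

*A nonlinear policy.* Take $u_t=\sum_{0\le s<t}h_{s-t}\zeta_s\mathbf e_{\ell_s(t)}$. Then $o_t=\sum_{s\ge0}h_{s-t}\zeta_s\mathbf e_{\ell_s(t)}$. States up to time $T$ involve only indices $s<T$, so
$$\sum_{\tau\le T}\|x_\tau^{N+1}\|^2\le\sum_{0\le s,s'<T}\zeta_s\zeta_{s'}\sum_{t\in\mathbb Z}h_{s-t}h_{s'-t}\mathbf 1\{\ell_s(t)=\ell_{s'}(t)\}.\tag{10}$$

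By Parseval's identity, the pairs with $\ell_s=\ell_{s'}$ contribute
$$\sum_\ell\sum_t\Big(\sum_{s<T:\ \ell_s=\ell}h_{s-t}\zeta_s\Big)^2\le T\sup_{0<\theta\le\pi}\Big(2\sum_{k=M}^N\frac{\sin k\theta}k\Big)^2\le4(1+\pi)^2T\le69T.$$
Here the terms with $k\le1/\theta$ total at most $1$ in absolute value. By summation by parts, the others total at most $\theta/\sin(\theta/2)\le\pi$.

Two distinct lines agree at no more than one point of $[s-N,s+N]$. A pair with $\ell_s\ne\ell_{s'}$ therefore contributes at most $1/M^2=1/N$, and contributes nothing if $|s-s'|>2N$. These pairs total at most $4T$.

Thus (10) is at most $73T$. Multiplying by $(1-\gamma)\gamma^T$ and summing over $T$ gives $\sum_\tau\gamma^\tau\|x_\tau^{N+1}\|^2\le73H$. States and inputs are uniformly bounded under this policy. For small $\eta$, its return is therefore surely at most $74H$, and $\mathcal C_\alpha\le167N$ for all $\alpha$. Also $\mathcal C_\alpha\ge V^*>0$.

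*Affine policies.* Let $\mathcal A$ be the event that $(\zeta_s,\ell_s)$ takes a common value $(\zeta,\ell)$ for all $s<2N$. Given $\mathcal A$, this value is uniform. Moreover,
$$\mathbb P(\mathcal A)\ge(2q^2)^{-2N}\ge(32H^2)^{-2H}\ge H^{-9H}\ge\alpha .$$

Fix $0\le t<N$ and condition on $\mathcal A$. By (9), $o_t=u_t+\Lambda\zeta\mathbf e_{\ell(t)}$. The input $u_t$ is an affine function of the vectors $\zeta\mathbf e_{\ell(t')}$ with $-N\le t'<t$. Let $w=\zeta(\mathbf e_{\ell(t)}-q^{-1}\sum_i\mathbf e_i)$. For each such $t'$, the vector $w$ has mean zero given $(\zeta,\ell(t'))$. Hence $\mathbb E[\langle w,u_t\rangle\mid\mathcal A]=0$, and
$$\mathbb E[\langle w,o_t\rangle\mid\mathcal A]=\Lambda(1-1/q),\qquad\|w\|^2=1-1/q .$$
The Cauchy–Schwarz inequality gives $\mathbb E[\|o_t\|^2\mid\mathcal A]\ge\Lambda^2(1-1/q)$.

Now $q\ge11$ and $\gamma^{t+N+1}\ge\gamma^{2H}\ge(3/4)^8>1/10$. Summing over $t$ and using (2),
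$$\mathrm{CVaR}_\alpha[G^\pi]\ge\mathbb E[G^\pi\mid\mathcal A]\ge N\Lambda^2/11 .$$
This proves the first claim with $c=1/30000$. For the second, take $H=\frac13\sqrt{\ln(1/\alpha)}\ge4$. Then $H^{-9H}\ge e^{-9H^2}=\alpha$ and $H^4\ge\ln(1/\alpha)$. ∎

### 3.4 One Policy for All Risk Levels

Nonlinear feedback can be near-optimal at all levels at once. Let $c_t=\sum_{\tau<t}\gamma^\tau(x_\tau^TQx_\tau+u_\tau^TRu_\tau)$ be the cost accumulated before time $t$.

**Theorem 3.** *Every instance has a deterministic policy $\pi^\circ$, of the form $u_t=\pi_t^\circ(x_t,c_t)$, such that*
$$\mathrm{CVaR}_\alpha[G^{\pi^\circ}]\le4e^2\,\mathcal C_\alpha\qquad\text{for all }\alpha\in(0,1].$$

Let $\mathcal V$ be the Hilbert space of those $d$ in Lemma 1 that do not use the seed, and write $G(d)=\|\xi^*+d\|^2$. We first show how to combine policies designed for different budgets, when the budget actually needed is revealed only in hindsight.

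**Lemma 2.** *Let $\underline r>0$, and let $\rho\ge\underline r$ be a square-integrable random variable. Let $r\mapsto d^{(r)}\in\mathcal V$, $r\ge\underline r$, be a step function with finitely many steps. Suppose that $\|\xi^*+d^{(r)}\|\le r$ on the event $\{\rho\le r\}$. Then some $d\in\mathcal V$ satisfies $\|\xi^*+d\|\le2e\rho$ almost surely.*

**Proof.** Fix $\theta\in[0,1)$. For $i\ge0$, put $r_i=\underline re^{i+\theta}$ and $\delta^i=d^{(r_i)}-d^{(r_{i+1})}$. Let $j_t$ be the least $j\ge0$ such that
$$\|\Pi_t\delta^i\|\le r_i+r_{i+1}\quad\text{for all }i\ge j .$$
This index is a function of $v_0,\dots,v_{t-1}$, so $d^\theta_t=d_t^{(r_{j_t})}$ is causal.

Let $j^*$ be the least index with $r_{j^*}\ge\rho$. For $i\ge j^*$, the hypothesis gives $\|\delta^i\|\le r_i+r_{i+1}$. Hence $j_t\le j^*$ for all $t$, and
$$d^\theta-d^{(r_{j^*})}=\sum_{i<j^*}\ \sum_{t:\ j_t\le i}\delta^i_t .$$
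Every $t$ in the inner sum satisfies $\|\Pi_t\delta^i\|\le r_i+r_{i+1}$. By orthogonality of the $\mathcal H_t$, the inner sum obeys the same bound. Therefore
$$\|\xi^*+d^\theta\|\le r_{j^*}+\sum_{i<j^*}(r_i+r_{i+1})\le\frac{2e}{e-1}\,r_{j^*}.$$
For fixed $\rho$ and uniform $\theta$, the quantity $\ln(r_{j^*}/\rho)$ is uniform on $[0,1)$. So $\int_0^1r_{j^*}\,\mathrm d\theta=(e-1)\rho$, and $d=\int_0^1d^\theta\,\mathrm d\theta$ satisfies the bound. The bound also shows that $d$ is square integrable. ∎

**Proof of Theorem 3.** Put $C=4e^2$. For $s>0$, define
$$\psi(s)=\min_{d\in\mathcal V}\mathbb E(G(d)-s)_+,\qquad F_s(d)=\mathbb E(G(d)/C-s)_+-\psi(s).$$
Both expectations are convex, continuous and coercive in $d$. So the minimum is attained, and the sets $\mathcal V_s=\{F_s\le0\}$ are weakly compact. Averaging over the seed and applying Jensen's inequality gives $\psi(s)\le\mathbb E(G^\pi-s)_+$ for every policy. By (2), any element of $\bigcap_s\mathcal V_s$ satisfies the asserted inequality.

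*Step 1: separation.* Suppose that the intersection is empty. Then it is empty over finitely many points $s_1<\dots<s_m$, so $\max_iF_{s_i}$ attains a positive minimum. By the separating hyperplane theorem in $\mathbb R^m$, there are weights $\lambda_i\ge0$ with
$$\sum_i\lambda_iF_{s_i}(d)>0\qquad\text{for all }d\in\mathcal V.\tag{11}$$
Discard the indices with $\lambda_i=0$, and let $d^i$ attain $\psi(s_i)$.

*Step 2: a random budget.* The function $\phi(z)=\sum_i\lambda_i(z-s_i)_+$ is an increasing bijection from $[s_1,\infty)$ to $[0,\infty)$. Define the random variable $\rho\ge\sqrt{s_1}$, and policies $d^{(r)}$ for $r\ge\sqrt{s_1}$, by
$$\phi(\rho^2)=\sum_i\lambda_i(G(d^i)-s_i)_+,\qquad d^{(r)}=\frac{\sum_{s_i\le r^2}\lambda_id^i}{\sum_{s_i\le r^2}\lambda_i}.$$
Then $\rho$ is square integrable, since $\lambda_1(\rho^2-s_1)\le\phi(\rho^2)$. On the event $\{\rho\le r\}$,
$$\sum_{s_i\le r^2}\lambda_i(G(d^i)-s_i)\le\phi(\rho^2)\le\phi(r^2)=\sum_{s_i\le r^2}\lambda_i(r^2-s_i).$$
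By convexity, $G(d^{(r)})\le r^2$ on this event. Lemma 2 gives $d\in\mathcal V$ with $G(d)\le C\rho^2$. Hence
$$\mathbb E\phi(G(d)/C)\le\mathbb E\phi(\rho^2)=\sum_i\lambda_i\psi(s_i),$$
which contradicts (11).

*Step 3: feedback form.* Let $d^\circ$ minimise $\mathbb E\|d\|^2$ over the nonempty closed convex set $\bigcap_s\mathcal V_s$. Following Derman and Strauch (1966), let $\tilde\pi$ draw $u_t$, with fresh randomness, from the conditional law of $u_t$ given $(x_t,c_t)$ under $d^\circ$. By induction on $t$, the triple $(x_t,c_t,u_t)$ has the same law under both policies. So does the return $\lim_t c_t$.

Let $\tilde d$ represent $\tilde\pi$, and let $\bar d=\mathbb E[\tilde d\mid v]$. By Jensen's inequality, $\bar d\in\bigcap_s\mathcal V_s$. By (3),
$$\mathbb E\|d^\circ\|^2=\mathbb E\|\tilde d\|^2=\mathbb E\|\bar d\|^2+\mathbb E\|\tilde d-\bar d\|^2 .$$
Minimality forces $\tilde d=\bar d$. Thus $(x_t,c_t,u_t)$ under $\tilde\pi$ is almost surely a function of $v$. Conditioning on $v$ shows that $u_t$ equals the mean of the law from which it was drawn. This mean is a function of $(x_t,c_t)$, and we take it as $\pi_t^\circ$. ∎

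**Remark 2.** The constant cannot be less than $4$. Take $A=0$, $B=Q=1$, $R=\gamma^2$, $x=0$ and $v_t\sim\mathrm{Bernoulli}(\delta)$. The input $u\equiv0$ has expected return $\gamma\delta H$, and $u\equiv-\frac12$ has return $\gamma(1+\gamma)H/4$ surely. Every policy has $G^\pi\ge\gamma(u_0+v_0)^2$. A policy within a factor $C$ at the levels $1$ and $\delta$ therefore satisfies
$$(1-\delta)\mathbb Eu_0^2\le C\delta H,\qquad\mathbb E(1+u_0)^2\le C(1+\gamma)H/4 .$$
Letting $\delta,\gamma\to0$ gives $C\ge4$.

**Remark 3.** Additivity of the noise is essential. With a random input coefficient, a single step can cost $u^2$ with probability $1-b^{-4}$ and $b^2(u-1)^2$ otherwise. Then $u=0$ has mean cost $b^{-2}$, and $u=1$ costs at most $1$. Every input loses a factor of order $b^2$: at level $1$ if $u\ge\frac12$, and at level $b^{-4}$ if $u<\frac12$.

## 4 Application to Risk-Averse LQR

### 4.1 General Risk Measures

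Consider a risk measure $\varrho[Z]=\sup_{\nu\in\mathcal M}\int\mathrm{CVaR}_\alpha[Z]\,\nu(\mathrm d\alpha)$, where $\mathcal M$ is a set of probability measures on $(0,1]$. This is the representation of law-invariant coherent risk measures due to Kusuoka (2001). Integrating the bounds of Theorems 1 and 3 gives
$$\varrho[G^*]\le(4\log_2H+13)^2\inf_\pi\varrho[G^\pi],\qquad\varrho[G^{\pi^\circ}]\le4e^2\inf_\pi\varrho[G^\pi].$$
Neither policy depends on $\varrho$. Up to a constant factor, the controller can therefore be chosen before the risk measure is known.

### 4.2 Trading Expected Return for Tail Risk

Theorem 3 allows the expected return to grow by a constant factor. The next result shows what can be guaranteed when it must stay nearly optimal.

**Theorem 4.** *For every instance and every $\varepsilon\in(0,1]$, some policy $\pi$ satisfies $\mathbb EG^\pi\le(1+\varepsilon)V^*$ and*
$$\mathrm{CVaR}_\alpha[G^\pi]\le\big(3\log_2\ln(16/\varepsilon)+29\big)^2\,\mathcal C_\alpha\qquad\text{for all }\alpha\in(0,1].$$
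*The order of this factor as $\varepsilon\to0$ cannot be improved.*

**Proof.** Let $d^\circ$ represent $\pi^\circ$. Put $X=\|d^\circ\|^2$ and $J=\lceil\log_2\ln(16/\varepsilon)\rceil$. We have $\|d^\circ\|_\alpha\le\|\xi^*+d^\circ\|_\alpha+\|\xi^*\|_\alpha$, so Theorem 3 and (8) give
$$\mathrm{CVaR}_\alpha[X]\le2(2J+14)^2\mathcal C_\alpha+\varepsilon V^*/\alpha.\tag{12}$$
If $\mathbb EX\le\varepsilon V^*$, take $\pi=\pi^\circ$. Otherwise choose $L>0$ with $\mathbb E(X-L)_+=\varepsilon V^*$.

Let $d'$ follow $d^\circ$ until its accumulated squared norm reaches $L$, with the crossing term scaled down, and vanish afterwards. Then $d'$ is causal and $\|d'\|^2=\min(X,L)$. The policy $d=d^\circ-d'$ has $\|d\|^2\le(X-L)_+$. By (3), its expected return is at most $(1+\varepsilon)V^*$.

Let $\beta=\mathbb P(X>L)$. For $\alpha\ge\beta$, the quantile description of CVaR and (12) give
$$\|d'\|_\alpha^2=\mathrm{CVaR}_\alpha[X]-\varepsilon V^*/\alpha\le2(2J+14)^2\mathcal C_\alpha .$$
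For $\alpha<\beta$, the same upper bound holds because $\|d'\|_\alpha^2=L=\|d'\|_\beta^2$ and $\mathcal C_\beta\le\mathcal C_\alpha$. Therefore
$$\|\xi^*+d\|_\alpha\le\big(2e+\sqrt2(2J+14)\big)\sqrt{\mathcal C_\alpha}\le(3J+26)\sqrt{\mathcal C_\alpha},$$
which proves the bound.

For sharpness, take the instance of Theorem 2 for the level $\alpha=\varepsilon$. If $\mathbb EG^\pi\le(1+\varepsilon)V^*$, then $\|d\|_\varepsilon^2\le\mathbb E\|d\|^2/\varepsilon\le V^*\le\mathcal C_\varepsilon$. The LQR policy is affine, so
$$\|\xi^*+d\|_\varepsilon\ge\Big(\tfrac{\sqrt c}4\ln\ln\tfrac1\varepsilon-1\Big)\sqrt{\mathcal C_\varepsilon}.\qquad∎$$

## 5 Conclusions

Under arbitrary i.i.d. disturbances of finite variance, restricting CVaR control to affine policies costs a worst-case factor of exact order $(\log\log\frac1\alpha)^2$. The untuned LQR policy already attains this order. Nonlinear feedback on the state and the accumulated cost gives one return distribution that is optimal within an absolute constant at every risk level.

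These are worst-case statements, and we have not optimised the constants. The lower bound uses growing dimension and very small levels, so tuning a gain can still be worthwhile on a particular system. Theorem 3 gives the existence and form of $\pi^\circ$, but not an efficient algorithm for it. Finding such an algorithm, and locating the best constant in $[4,4e^2]$, remain open.
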